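# The exact first-order overfitting of multilayer perceptrons with ReLU hidden units and bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider least squares regression with a ReLU multilayer perceptron (MLP) whose parameters lie in a compact set. Overfitting is measured by the difference $\Delta_n$ between the sums of square errors (SSE) of the true function and of the fitted network. For every architecture and every true function that it realizes, we prove that $\Delta_n/\log n$ converges in probability to a constant $\sigma^2\gamma$. The excess test error, multiplied by $n/\log n$, has the same limit. The inputs may follow any of the usual log-concave laws on $\mathbb R^h$. The noise needs $h+2$ moments, and this exponent cannot be lowered. For Gaussian inputs and one hidden layer of $k$ units, $k_0$ of which are needed, $\gamma=\frac{2h}{3}\lfloor (k-k_0)/3\rfloor$. In particular, bounding the weights does not bound the overfitting.

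*Keywords:* regression models, loss of identifiability, deep neural networks, ReLU functions, Gaussian width, o-minimality

## 1. Introduction

A network with more units than the data require uses the extra units to fit noise. This paper determines, to first order, how much training error is gained in this way and how much test error is lost.

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of $(X,Y)\in\mathbb R^h\times\mathbb R$, with

$$Y=f_0(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)=\sigma^2\in(0,\infty). \tag{1}$$

The model is $\{f_\theta,\theta\in\Theta\}$, and $f_0=f_{\theta^0}$ for at least one $\theta^0\in\Theta$. For a least squares estimator $\hat\theta_n$, put

$$\Delta_n=\sum_{i=1}^n(Y_i-f_0(X_i))^2-\sum_{i=1}^n(Y_i-f_{\hat\theta_n}(X_i))^2,\qquad R_n=\int(f_{\hat\theta_n}-f_0)^2dP .$$

The test error of the fitted model is $\sigma^2+R_n$.

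*Earlier results on the overfitting of MLP models*

In regular identifiable models, $\Delta_n/\sigma^2$ has a chi-square limit (White [16]). With two redundant sigmoid units and unbounded weights, Fukumizu [6] proved a lower bound of order $\log n$. Hagiwara and Fukumizu [7] related such divergence to the size of the weights. With bounded weights and one sigmoid layer, $\Delta_n$ converges in distribution (Rynkiewicz [10]). For analytic singular models on compact sets, Watanabe [15] showed that the training gain and the test loss of maximum likelihood are symmetric.

The closest work is Rynkiewicz [11]. Its Theorem 3.2 states that $\Delta_n$ has a finite limit in distribution for deep ReLU networks with compact $\Theta$. It assumes that the set of functions is convex and that all parameters realizing $f_0$ are interior to $\Theta$. The second condition cannot hold literally. Indeed, a unit of the last hidden layer can be rescaled, or have its bias moved if its output weight is zero, until the boundary of $\Theta$ is reached. For ordinary parameter sets, such as a cube, we show that the conclusion fails, and we find what replaces it.

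Two other results indicate the right order. For univariate linear splines without bounds on the coefficients, Shen, Han and Han [12] proved that the minimax risk changes from order $(\log\log n)/n$ to order $(\log n)/n$ at three free knots. For a fixed ReLU architecture, Deng, Shen and Xiong [2] bound the least squares risk by a multiple of $(\log n)/n$. Neither result gives a limit at a given $f_0$.

We prove that the limit exists at every $f_0$, for all depths and widths, with no identifiability, convexity or interior point condition (Theorem 3.2). Our conditions on the inputs and the noise are stronger than those of [11]. Proposition 2 shows that the number of noise moments cannot be reduced.

Section 2 reduces the problem to a Gaussian width. Section 3 treats MLP models and states the main theorem. Section 4 evaluates the constant. The proofs are in the appendix.

## 2. First-order behavior of the SSE for Lipschitz regression models

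We use the following notation.

- $\|\cdot\|$ is the norm of $L^2(P)$ and $|\cdot|$ is the Euclidean norm. For an affine form, the latter is applied to the vector of its $h+1$ coefficients.
- $g_\theta=f_\theta-f_0$, and $\mathcal G(r)=\{g_\theta:\theta\in\Theta,\ \|g_\theta\|\le r\}$.
- $W$ is the centered Gaussian process on $L^2(P)$ whose covariance is the scalar product.
- $\omega(r)=E\sup_{g\in\mathcal G(r)}W(g)$ is the local Gaussian width.

The assumptions of this section are as follows.

**B-1** The set $\Theta$ is compact and semialgebraic, the map $(\theta,x)\mapsto f_\theta(x)$ is continuous and semialgebraic, and the $f_\theta$ have a common Lipschitz constant.

**B-2** $X$ has a log-concave density $p$.

**B-3** There is a variable $\xi\ge0$ with $E\xi^{h+2}<\infty$ such that $P(|\varepsilon|>y\mid X)\le P(\xi>y)$ for all $y$.

If $\varepsilon$ is independent of $X$, **B-3** just says that $E|\varepsilon|^{h+2}<\infty$.

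**Theorem 2.1.** *Assume **B-1**, **B-2**, **B-3**, and that the limit*

$$\gamma=\lim_{r\to0}\frac{\omega(r)^2}{r^2\log(1/r^2)} \tag{2}$$

*exists. Then $\Delta_n/\log n$ and $nR_n/\log n$ both converge in probability to $\sigma^2\gamma$.*

The proof combines the Gaussian coupling of [1] with a local envelope. Local envelopes are used for heavy-tailed least squares by Kuchibhotla and Patra [9], whose sufficient conditions for rates of convergence involve the same exponent $h+2$ in the Lipschitz case.

## 3. The case of MLP models

An MLP with $L$ hidden layers of widths $d_1,\dots,d_L$, and $d_0=h$, is given by

$$x^{(0)}=x,\qquad x^{(l)}=(\mathbf W_lx^{(l-1)}+\mathbf b_l)_+,\qquad f_\theta(x)=\mathbf W_{out}^Tx^{(L)}+b_{out}.$$

The vector $\theta\in\mathbb R^D$ collects the weights and biases.

Fix an o-minimal expansion of the real field, for instance the real field with the exponential function [17]. We use two properties of its *definable* sets [3]. They are stable under first-order formulas. In a definable family of subsets of $\mathbb R$, each set is the union of a uniformly bounded number of points and intervals.

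**H-1**: $\Theta$ is a compact semialgebraic subset of $\mathbb R^D$ containing $\theta^0$.

**H-2**: $X$ has a definable log-concave density $p$.

Assumption **H-1** allows cubes, Euclidean balls, spectral norm bounds and shared weights. Assumption **H-2** covers Gaussian, Laplace and logistic inputs, and uniform inputs on a convex polytope or a ball. Together they imply **B-1** and **B-2**.

*Positions of the linear regions*

The function $g_\theta$ is a sum of a bounded number of orthogonal pieces, each affine on a convex region. We record the position and shape of a region by an affine map. The shared weights tie these maps together in a complicated way. The next lemma lets us avoid describing those ties.

Let $G$ be the group of invertible affine maps $z\mapsto Az+v$ of $\mathbb R^h$. Write $\mathfrak m$ for its left Haar measure $|\det A|^{-h-1}dA\,dv$, and for the products of this measure. Fix a symmetric, open, relatively compact, semialgebraic neighborhood $U$ of the identity. For a finite set $J$, $a\in G^J$ and $I\subset J$, put $a_I=(a_i)_{i\in I}$. For numbers $y_i$, put $y(I)=\sum_{i\in I}y_i$.

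**Lemma 3.1.** *Let $(A_t)$ be a definable family of subsets of $G^J$. Suppose that, for large $t$ and $a\in A_t$, the coefficients of the $a_i$ and $a_i^{-1}$ are bounded by a fixed power of $t$. Let $\eta>0$ and $y_i\ge0$ be rational. Then one of the following statements holds for all large $t$, where $I$ ranges over the nonempty subsets of $J$.*

- *(Cover) There are sets $N_I\subset G^I$ with at most $t^{y(I)-\eta}$ elements such that every $a\in A_t$ satisfies $a_I\in N_I(U^2)^I$ for some $I$.*
- *(Spread) There is a probability $\mu$ on a countable subset of $A_t$ such that $\mu(a_I\in E)\le t^{5\eta-y(I)}\,\mathfrak m(EU^I)$ for all $I$ and all $E\subset G^I$.*

The opposition between small covers and spread measures comes from the study of thresholds for random sets (Talagrand [13]). What matters here is that the same alternative holds for *all* large $t$. This prevents the ratio in (2) from oscillating.

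**Proposition 1.** *Under **H-1** and **H-2**, the limit (2) exists and is finite.*

Together with Theorem 2.1, this gives the main result.

**Theorem 3.2.** *Consider any ReLU architecture, and assume **H-1**, **H-2** and **B-3**. There is a constant $\gamma\in[0,\infty)$ such that, in probability,*

$$\frac{\Delta_n}{\log n}\longrightarrow\sigma^2\gamma\qquad\text{and}\qquad\frac{nR_n}{\log n}\longrightarrow\sigma^2\gamma .$$

*The constant is given by (2). It does not depend on the law of the noise.*

We say that layer $l$ has $m_l$ *spare units* if $\theta^0$ is interior to $\Theta$ and, at $\theta^0$, $m_l$ units of this layer have zero bias and zero incoming and outgoing weights. With a few spare units, fewer than $h+2$ moments can make the overfitting polynomial.

**Proposition 2.** *Assume **H-1** and **H-2**, with $L\ge2$, $m_1\ge2h$ and all $m_l\ge1$. Let the noise in (1) be independent of $X$, with $P(\varepsilon>y)\ge y^{-s}$ for large $y$, where $2<s<h+2$. Then $P(\Delta_n\ge n^\alpha)\to1$ for every $\alpha<\frac{h+2-s}{s(h+1)}$.*

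## 4. Values of the constant

*One hidden layer.* Here the constant has a closed form.

**Theorem 4.1.** *Assume **H-1** and **H-2**, with $L=1$ and $d_1=k$. Suppose that $p>0$ on $\mathbb R^h$, and that the Lipschitz constant of $\log p$ on $\{|x|\le R\}$ grows at most polynomially in $R$. Suppose that $\theta^0$ has $k-k_0$ spare units, and that its other $k_0$ units have nonzero output weights and define distinct hyperplanes. Then*

$$\gamma=\frac{2h}{3}\left\lfloor\frac{k-k_0}{3}\right\rfloor .$$

Three units can form a hat function around any hyperplane. With bounded weights, the hat must have width about $n^{-1/3}$ to matter. This leaves about $n^{h/3}$ nearly orthogonal choices, and the best of them gains $2\sigma^2\log n^{h/3}$. The same scale is familiar from testing against Lipschitz alternatives [4]. The harder half of the theorem is that no other arrangement of the units does better.

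For example, take Gaussian inputs and noise, $f_0=0$, $k=3$ and $\Theta=[-1,1]^D$. Then $\Delta_n/\log n\to2h\sigma^2/3$, so $\Delta_n$ has no finite limit in distribution.

The formula also gives the critical penalty against overestimating the width. Minimize $\mathrm{SSE}+c\sigma^2k\log n$ over $k_0\le k\le k_{\max}$, where $k_{\max}\ge k_0+3$. Under **B-3**, the probability of choosing $k_0$ tends to one if $c>2h/9$ and to zero if $c<2h/9$. The BIC corresponds to $c=h+2$.

*Several hidden layers.* Here we obtain bounds.

**Proposition 3.** *Under **H-1** and **H-2**,*

$$\gamma\le\frac23\sum_{l=1}^Ld_{l-1}d_l .$$

*Suppose moreover that $L\ge2$, $m_l\ge2$ for $l<L$, and $m_L\ge3$. Put $q_l=2\lfloor m_l/2\rfloor$ for $l<L$ and $q_L=\lfloor m_L/3\rfloor$. Then*

$$\gamma\ge\frac23\Big(q_1+\sum_{l=2}^Lq_{l-1}(q_l-1)\Big)>0 .$$

Fix $h$ and $L\ge2$, and let a common width grow while all but a bounded number of units are spare. The limit points of $\gamma/D$ then lie between $\frac23\big(1-\frac{2}{3(L-1)}\big)$ and $\frac23$.

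## 5. Conclusion

For a fixed ReLU network with bounded weights, least squares lowers the mean training error by $(\sigma^2\gamma+o_P(1))(\log n)/n$ and raises the test error by the same amount. As anticipated in [11], the amount depends on the redundancy of the network relative to $f_0$, and Theorem 4.1 makes this dependence exact for one hidden layer. We have not obtained a closed form for $\gamma$ at greater depth. The second-order term, which becomes the leading one when $\gamma=0$, is not studied here.

## Appendix

Positive constants $c,C$ may change from line to line.

*Log-concavity.* We have $p(x)\le Ce^{-c|x|}$, and $p\ge c$ on some ball $B_0$. Hence, for $z\in B_0$ and $0\le s\le1$,

$$p((1-s)x+sz)\ge p(x)^{1-s}c^s\ge c\,p(x)e^{cs|x|}. \tag{3}$$

Under **B-1** we also have $|g_\theta(x)|\le C(1+|x|)$.

*Maximal inequalities.* A semialgebraic family of functions, multiplied by a fixed function, is a VC-subgraph class whose index is bounded independently of that function. Consider a subclass with envelope $\Phi$ and norms at most $s$, and put $\lambda=\log(2+\|\Phi\|/s)$. By [14, Theorem 2.6.7 and Corollary 2.2.8] and [1, Corollary 5.1],

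$$E\sup_\varphi|W(\varphi)|\le Cs\sqrt\lambda, \tag{4}$$

$$E\sup_\varphi\Big|\sum_{i\le n}(\varphi_i-E\varphi)\Big|\le C\Big(s\sqrt{n\lambda}+\lambda\,\big\|\max_{i\le n}\Phi_i\big\|\Big). \tag{5}$$

The subscript $i$ denotes evaluation at the $i$-th observation. On such classes we use continuous, linear versions of $W$.

Suppose further that $\Phi\le b$, with $1\le b/s\le n^C$, and let $0<\alpha<1$. By [1, Corollary 2.2], $\sup_\varphi\sum_i(\varphi_i-E\varphi)$ can be coupled with the supremum of the centered Gaussian process having the same covariance. Outside an event of probability $C(\alpha+n^{-1}\log n)$, the two suprema differ by at most

$$C\alpha^{-1/2}\big(b\log n+(bs\sqrt n)^{1/2}\log^{3/4}n+(bns^2\log^2n)^{1/3}\big). \tag{6}$$

## 6. Proof of Theorem 2.1

Put $\Lambda=\log n$ and $\Gamma_n(g)=2\sum_i\varepsilon_ig(X_i)-\sum_ig(X_i)^2$, so that $\Delta_n=\max_\theta\Gamma_n(g_\theta)\ge0$. For $\rho\ge1$, let $r=\rho\sqrt{\Lambda/n}$ and $F=\sup_{g\in\mathcal G(r)}|g|$. In the first two steps, constants do not depend on $\rho$.

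*Step 1: the envelope.* The set $S=\{p\ge n^{-1}\Lambda^{-h-4}\}$ lies in a ball of radius $C\Lambda$, and

$$nE\big[(1+|X|)^2\mathbf 1_{S^c}(X)\big]\le C\Lambda^{-2}. \tag{7}$$

Let $x\in S$, $g\in\mathcal G(r)$ and $a=|g(x)|$. With $s=ca/(1+|x|)\le1$, we have $|g|\ge a/2$ on $(1-s)x+sB_0$. Integrating $g^2$ over this ball and using (3) gives $a^{h+2}e^{ca}\le C\rho^2\Lambda^{2h+5}$. Thus $F\le b:=C\log(\rho\Lambda)$ on $S$.

The set $S\cap\{F>a\}$ is empty unless $a\le C\Lambda$. It is covered by $C(\Lambda/a)^h$ balls of radius $ca$ centered in it. On each ball some $g\in\mathcal G(r)$ satisfies $|g|\ge a/2$, so each has probability at most $4r^2/a^2$. Therefore

$$nP(X\in S,\ F(X)>a)\le C\rho^2\Lambda^{h+1}a^{-h-2}. \tag{8}$$

Conditioning on an independent copy of $\xi$ shows that (8) also holds with $|\varepsilon|F(X)$ in place of $F(X)$. Integrating this tail and using (7), we get

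$$\big\|\max_i|\varepsilon_i|F(X_i)\big\|\le C\rho\Lambda^{\frac{h+1}{h+2}},\qquad \big\|\varepsilon F\,\mathbf 1_{|\varepsilon|F>1/\Lambda}\big\|\le Cr\Lambda^{h}. \tag{9}$$

*Step 2: localization.* Split $\varepsilon g(X)$ into a small part, on $\{|\varepsilon|F(X)\le1/\Lambda\}$, and a large part, on the complement. For the large part, (9) gives $\lambda\le C\log\Lambda$, and the bound (5) is at most

$$C\rho\Lambda^{\frac{h+1}{h+2}}\log\Lambda. \tag{10}$$

For the small part, $\lambda\le C\Lambda$ and the bound is $C\rho\Lambda$.

Split $g^2\mathbf 1_S$ similarly, according to whether $F\le1/\Lambda$. For the small part, apply (5) with $s=r/\Lambda$ and $\Phi=\Lambda^{-2}$. For the large part, take $s=br$ and $\Phi=bF\mathbf 1_{S\cap\{F>1/\Lambda\}}\le b^2$, so that $\lambda\le C\log\Lambda$ by (8). We obtain

$$E\sup_{\mathcal G(r)}\Big|\sum_i\varepsilon_ig(X_i)\Big|\le C\rho\Lambda,\qquad E\sup_{\mathcal G(r)}\Big|\sum_i(g^2\mathbf 1_S)(X_i)-n\|g\mathbf 1_S\|^2\Big|\le C\rho^{3/2}\Lambda^{2/3}. \tag{11}$$

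By (7), all the $X_i$ lie in $S$ with probability tending to one, and $n\|g\mathbf 1_{S^c}\|^2\to0$ uniformly. By Markov's inequality, the probability that all $X_i\in S$ and that $\Gamma_n(g_\theta)\ge0$ for some $\theta$ with $r/2<\|g_\theta\|\le r$ is at most $C\rho^{-1/2}$. Summing over dyadic $\rho$ shows that $\hat\rho:=\sqrt{nR_n/\Lambda}=O_P(1)$.

*Step 3: Gaussian approximation.* Fix $\rho>0$, using the envelope of $\rho=1$ if $\rho<1$. Put

$$Z_n(\rho)=\Lambda^{-1}\sup_{g\in\mathcal G(\rho\sqrt{\Lambda/n})}\sum_i\varepsilon_ig(X_i).$$

The centered large part of the sum is uniformly $o_P(\Lambda)$ by (10). Its Gaussian counterpart is $O_P(\sqrt{\Lambda\log\Lambda})$ by (4). For the small part, (6) with the bound $1/\Lambda$ and $\alpha=\Lambda^{-1/2}$ gives a coupling error $o_P(\Lambda)$.

The Gaussian counterpart of the whole sum is $\sigma\sqrt n\,W(g)$. By Gaussian concentration, $\sup_{\mathcal G(r)}W=\omega(r)+O_P(r)$. Hence (2) gives $Z_n(\rho)\to\sigma\rho\sqrt\gamma$ in probability. Since $Z_n$ is nonnegative and nondecreasing, the convergence is uniform on bounded intervals.

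Finally, (11) gives

$$2Z_n(\sigma\sqrt\gamma)-\sigma^2\gamma-o_P(1)\le\frac{\Delta_n}{\Lambda}\le2Z_n(\hat\rho)-\hat\rho^2+o_P(1).$$

The left side is $\sigma^2\gamma+o_P(1)$, and the right side is $\sigma^2\gamma-(\hat\rho-\sigma\sqrt\gamma)^2+o_P(1)$. Both conclusions follow. ∎

## 7. Proof of Lemma 3.1

*A definable substitute for volume.* Definable approximations of volume go back to [8]. We need one with a multiplicative error.

For definable $E\subset[0,1]^d$, define $v(E)$ by induction on $d$. For $d=0$, it is $1$ or $0$ according as $E$ is nonempty or empty. For $d\ge1$, let $E_x$ be the section at first coordinate $x$, and put

$$v(E)=\sup\{(b-a)\tau:\ 0\le a<b\le1,\ \tau\ge0,\ v(E_x)\ge\tau\text{ for all }x\in(a,b)\}.$$

In a definable family, $v(E)$ is a definable function of the parameters. For each $\beta\in(0,1)$, uniformly in the family,

$$v(E)\le\operatorname{vol}(E)\le C_\beta\,v(E)^\beta .$$

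The first inequality follows by induction from Fubini's theorem. For the second, $\{x:v(E_x)\ge\tau\}$ has a bounded number of components, so its length is at most $\min(1,Cv(E)/\tau)$. Integrating against $\beta\tau^{\beta-1}d\tau$ gives $\int v(E_x)^\beta dx\le C_\beta v(E)^\beta$, which completes the induction.

For each set used below, the Haar measure is the volume under the graph of the Haar density. This region lies in a cube whose side is a power of $t$. Rescale the cube and take $\beta$ close to one. We obtain a definable function, still denoted $v$, such that for every fixed $K$ and all large $t$,

$$v(E)\le\mathfrak m(E)\le\max\big(t^\eta v(E),\,t^{-K}\big). \tag{12}$$

*Removal of heavy sections.* All the conditions below are definable in $t$. Each is therefore true for all large $t$ or false for all large $t$.

Start with $B^0=A_tU^J$. If $v(B^j)\le t^{-2\eta}$, stop. Otherwise let $B^j_z$ denote the section of $B^j$ over $z\in G^I$, and put

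$$H_I^j=\{z\in G^I:\ v(B^j_z)>t^{3\eta-y(I)}v(B^j)\},$$

$$B^{j+1}=\{z\in B^j:\ z_I\notin H^j_I\text{ for every }I\}.$$

By (12) and Fubini's theorem, $\mathfrak m(H_I^j)\le t^{y(I)-2\eta}$. Also, every section of $B^{j+1}$ over a point of $G^I$ has measure at most $t^{4\eta-y(I)}v(B^j)$.

If $v(B^{j+1})\ge t^{-\eta}v(B^j)$, stop. Otherwise continue with $B^{j+1}$. Since $v(B^0)\le t^C$, the procedure ends after a number of steps that does not depend on $t$.

Suppose that it ends in the second way. A uniform point $z$ of $B^{j+1}$ has $I$-marginal density at most $t^{5\eta-y(I)}$. Cover $B^{j+1}$ by countably many open sets $aU^J$ with $a\in A_t$, and let $\mu$ be the law of the first $a$ for which $z\in aU^J$. Since $a_I\in E$ implies $z_I\in EU^I$, (Spread) holds.

Suppose that it ends in the first way, so that $\mathfrak m(B^j)\to0$. Let $H_I$ be the union of the sets $H_I^{j'}$ constructed. For $a\in A_t$, the set $aU^J\subset B^0$ has a fixed positive measure, and all of it but a part of measure $o(1)$ has been removed. Hence $\mathfrak m(H_I\cap a_IU^I)\ge c$ for some $I$.

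Among the points $a_I$ with this property, choose a maximal set $N_I$ whose translates $a_IU^I$ are disjoint. It has at most $C\mathfrak m(H_I)\le t^{y(I)-\eta}$ elements, and maximality gives (Cover). ∎

## 8. Proof of Proposition 1

In Sections 8, 10 and 11, we write $t=r^{-2}$ and $\Lambda=\log t$. The first lemma combines a second moment bound with concentration, a device due to Frieze [5].

**Lemma 8.1.** *Fix a finite set $J$, numbers $x_i\ge0$ and $\eta>0$, and put $y_i=x_i^2/2$. For each large $t$, let $\mu$ be a probability on a countable set $\mathcal E$ of orthonormal families $(e_i)_{i\in J}$. Suppose that, for all $e\in\mathcal E$ and all nonempty $I\subset J$,*

$$\mu\big\{e':\ \max_j|\langle e'_i,e_j\rangle|>1/\Lambda\ \text{ for all }i\in I\big\}\le t^{\eta-y(I)}.$$

*Then, with probability tending to one, some $e\in\mathcal E$ satisfies $W(e_i)\ge(x_i-3\sqrt\eta)\sqrt\Lambda$ for all $i$.*

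*Proof.* Let $Z=\mu\{e:W(e_i)\ge x_i\sqrt\Lambda\text{ for all }i\}$. Then $EZ=t^{-y(J)+o(1)}$.

Given $e$ and $e'$, let $I$ be the set of $i$ with $\max_j|\langle e'_i,e_j\rangle|>1/\Lambda$. Put $w=\sum_Jx_ie_i+\sum_{J\setminus I}x_ie'_i$ and $s=4y(J)-2y(I)$. Then $\|w\|^2\le s+C/\Lambda$. If both families are counted in $Z$, then $W(w)\ge s\sqrt\Lambda$, an event of probability at most $Ct^{-s/2}$. Summing over $I$ gives $EZ^2\le Ct^{\eta-2y(J)}$. Thus $P(Z>0)\ge t^{-2\eta}$ for large $t$.

The variable $\sup_e\min_i(W(e_i)-x_i\sqrt\Lambda)$ is a $1$-Lipschitz Gaussian functional, and it is nonnegative when $Z>0$. By Gaussian isoperimetry, it exceeds $-3\sqrt{\eta\Lambda}$ with probability tending to one. ∎

*Step 1: frames.* Prescribing which hidden units of $f_\theta$ and $f_{\theta^0}$ are active partitions $\mathbb R^h$ into convex polyhedra $\mathcal P_1(\theta),\dots,\mathcal P_Q(\theta)$, with $Q$ fixed. The function $g_\theta$ is affine on each. Put $u_i=g_\theta\mathbf 1_{\mathcal P_i}$ and, when $\|u_i\|>0$, $e_i=u_i/\|u_i\|$. The $e_i$ are orthonormal.

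Call $a\in G$ a *frame* of $\mathcal P=\mathcal P_i(\theta)$, or of $e_i$, if for some $\beta>0$ and all $z$,

$$\mathbf 1_{|z|<1}\le\beta\,(p\mathbf 1_{\mathcal P})(az)\le K_0\exp(-|z|/K_0). \tag{13}$$

This relation is definable. For a suitable $K_0=K_0(h)$, every region of positive probability has a frame. To see this, let $q=p\mathbf 1_{\mathcal P}/\sup_{\mathcal P}p$. The set $\{\log q>-1\}$ is convex and bounded, with nonempty interior. By John's theorem, its preimage under some $a$ contains the open unit ball and lies in the closed ball of radius $h$. Take $z_0$ with $\log q(az_0)>-1/2$. Concavity gives $\log q(az)\le-|z-z_0|/(6h)$ whenever $|z-z_0|\ge3h$, and (13) follows.

Write $u_i=\ell\mathbf 1_{\mathcal P}$ with $\ell$ affine. The lower bound in (13) gives $\|u_i\|^2\ge c|\det a|\beta^{-1}|\ell\circ a|^2$. The upper bound then gives

$$|e_i(x)|\sqrt{p(x)}\le C|\det a|^{-1/2}\exp(-c|a^{-1}x|). \tag{14}$$

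We need four consequences.

(a) *For each $a\in G$, the supremum of $|W(e)|$ over all normalized pieces with a frame in $aU^2$ has expectation at most $C$.* By (14), these pieces have a common envelope of bounded norm, so (4) applies.

(b) *If $e,e'$ have frames $a,a'$ and $|\langle e,e'\rangle|>1/\Lambda$, then $a'U\subset aV$, where $V$ depends only on $t$ and $\mathfrak m(V)\le\Lambda^C$.* Put $b=a^{-1}a'$, and let $B$ be the centered ball of radius $R=C\log\Lambda$. By (14) and the Cauchy–Schwarz inequality, the complement of $aB\cap a'B$ contributes at most $1/(2\Lambda)$ to the scalar product. Hence

$$\operatorname{vol}(B\cap bB)\ge c|\det b|^{1/2}/\Lambda .$$

If the $s_j$ are the singular values of the linear part of $b$, this volume is at most $CR^h\prod_j\min(1,s_j)$. So $\prod_j\min(s_j,1/s_j)\ge\Lambda^{-C}$. Since $B$ meets $bB$, the translation part of $b$ is at most $\Lambda^C$ as well. The claim follows from the formula for $\mathfrak m$.

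(c) *If $\|u_i\|\ge1/t$, its frames and their inverses have coefficients at most $t^C$.* We have $\|u_i\|^4\le CP(\mathcal P)\le C|\det a|/\beta$, and $1/\beta\le\sup p$. Thus $|\det a|\ge ct^{-4}$. The image of the unit ball under $a$ lies in $\{p\ge1/\beta\}$, so the coefficients of $a$ are at most $C\log(2+\beta)$. It follows that $\beta\le Ct^4\log^h(2+\beta)$, whence $\log(2+\beta)\le C\Lambda$.

(d) *For each $\eta>0$, there are definable functions $\nu_i(\theta)$ with $|\nu_i-\|u_i\||\le\eta\|u_i\|$.* We have $\|u_i\|^2=|\det a|\beta^{-1}|\ell\circ a|^2\int\psi$, where

$$\psi(z)=\frac{\ell(az)^2}{|\ell\circ a|^2}\,\beta\,(p\mathbf 1_{\mathcal P})(az).$$

By (13), $\int\psi\ge c$ and $\psi(z)\le C\exp(-c|z|)$. On each line, $\psi$ is a quadratic function times a unimodal one, so its variation within a fixed cube is uniformly bounded. Replacing one integral at a time by a sum, we find one finite Riemann sum that approximates every $\int\psi$ with relative error at most $\eta$. This sum is definable. Substitute it for $\int\psi$, take the square root, and take the supremum over $(a,\beta)$ satisfying (13). Put $\nu_i=0$ if $\ell=0$ or if there is no frame.

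*Step 2: finitely many types.* By (4) and concentration, there is a constant $K$ such that, with probability tending to one,

$$|W(u_i(\theta))|\le K\sqrt\Lambda\,\max(\|u_i(\theta)\|,1/t)\quad\text{for all }i,\theta. \tag{15}$$

Fix a rational $\eta\in(0,1/2)$, and let $T_t=\{\theta\in\Theta:\sum_i\nu_i^2\le(1+\eta)^2r^2\}$. This set contains every $\theta$ with $\|g_\theta\|\le r$, and $\|g_\theta\|\le r\frac{1+\eta}{1-\eta}$ on it.

The *type* of $\theta\in T_t$ is the vector $b$ with $b_i=\eta\lfloor\nu_i/(\eta r)\rfloor$. It satisfies $b_i\le2$ and $|b_i-\|u_i\|/r|\le4\eta$. Put $J=\{i:b_i>0\}$. Let $A_t(b)\subset G^J$ consist of all the families of frames of $(e_i(\theta))_{i\in J}$, for $\theta\in T_t$ of type $b$. By (c) and (d), Lemma 3.1 applies to $A_t(b)$ when $J\neq\emptyset$.

For $x\in(\eta\mathbb Z\cap[0,K])^J$, call $(b,x)$ *spread* if $J\ne\emptyset$ and (Spread) holds for all large $t$ with $y_i=x_i^2/2$. There are finitely many pairs $(b,x)$. Let $S_\eta\le2QK$ be the largest value of $\sum_Jb_ix_i$ over the spread pairs, or zero if there is none. This number does not depend on $t$.

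*Step 3: upper bound.* Suppose that $J\neq\emptyset$ and that $(b,x)$ is not spread, so that (Cover) holds. Suppose that some $\theta$ of type $b$ satisfies $W(e_i)\ge x_i\sqrt\Lambda$ whenever $x_i>0$. Then, for some $I$ and some $a\in N_I$, the pieces $(e_i)_{i\in I}$ have frames in $a(U^2)^I$ and

$$W\Big(\sum_Ix_ie_i\Big)\ge2y(I)\sqrt\Lambda,\qquad\Big\|\sum_Ix_ie_i\Big\|^2=2y(I).$$

Here $y(I)>0$, because $N_I$ is nonempty. For given $I$ and $a$, property (a) and concentration bound the probability that such pieces exist by $t^{-y(I)+o(1)}$. The sum over $I$ and $a$ is at most $t^{-\eta+o(1)}$.

So the following holds with probability tending to one. For every $\theta\in T_t$ with $J\ne\emptyset$, its type and the numbers $x_i=\eta\lfloor W(e_i)_+/(\eta\sqrt\Lambda)\rfloor$ form a spread pair. Using (15) for the indices outside $J$, we get

$$\sup_{\theta\in T_t}W(g_\theta)\le(S_\eta+C\eta)\,r\sqrt\Lambda. \tag{16}$$

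*Step 4: lower bound.* Let $(b,x)$ be spread. To each point carrying $\mu$, attach a corresponding $\theta$ and its family $(e_i)_{i\in J}$. By (b) and (Spread), Lemma 8.1 applies with $6\eta$ in place of $\eta$. Using (15) again, with probability tending to one,

$$\sup_{\theta\in T_t}W(g_\theta)\ge(S_\eta-C\sqrt\eta)\,r\sqrt\Lambda. \tag{17}$$

This also holds if there is no spread pair, because $\theta^0\in T_t$.

The constants in (16) and (17) do not depend on $\eta$. Since $\sup_{\mathcal G(r)}W=\omega(r)+O_P(r)$, we conclude that

$$\frac{1-\eta}{1+\eta}(S_\eta-C\sqrt\eta)\le\liminf_{r\to0}\frac{\omega(r)}{r\sqrt\Lambda}\le\limsup_{r\to0}\frac{\omega(r)}{r\sqrt\Lambda}\le S_\eta+C\eta .$$

Letting $\eta\to0$ proves the proposition. ∎

## 9. Proof of Proposition 2

Put $y=n^{1/s}/\log n$ and $\delta=(y/(n\log n))^{1/(h+1)}$. Then $\delta\to0$ and $\delta y=n^{\frac{h+2-s}{s(h+1)}+o(1)}$. With probability tending to one, there is a first index $\tau\le n$ with $X_\tau\in B_0$ and $\varepsilon_\tau>y$. For a small fixed $c$, the spare units realize $g(x)=c(\delta-|x-X_\tau|_1)_+$ with parameters in $\Theta$.

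Condition on $\tau$ and on observation $\tau$. The other observations are independent, and those before $\tau$ are conditioned on an event whose probability tends to one. Since $E\varepsilon\mathbf 1_{\varepsilon>y}\le\sigma^2/y$, the sum $\sum_{i\ne\tau}\varepsilon_ig(X_i)$ has mean $O(n\delta^{h+1}/y)=o(1)$. Its variance and the mean of $\sum_{i\ne\tau}g(X_i)^2$ are $O(n\delta^{h+2})=o(\delta y)$. Hence $\Delta_n\ge\Gamma_n(g)\ge(2c-o_P(1))\delta y$. ∎

## 10. Proof of Theorem 4.1

Let $\Omega$ be the centered ball of radius $C\Lambda$, with $C$ so large that $E[(1+|X|)^2\mathbf 1_{\Omega^c}]\le r^5$. We begin with two observations valid at any depth.

*Counting.* Suppose that $\mathcal G(r)$ is split into at most $t^{\kappa+o(1)}$ classes. Suppose that each class has a set $\Sigma$, the union of $\Omega^c$ and a bounded number of slabs, with two properties. The functions $g\mathbf 1_{\Sigma^c}$ of the class span a space of bounded dimension, and $\|g\mathbf 1_\Sigma\|^2\le Cr^2/\Lambda$. Then

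$$\gamma\le2\kappa. \tag{18}$$

Indeed, by (4) all the remainders $g\mathbf 1_\Sigma$ contribute $O(r)$ to $\omega(r)$. A union bound for chi-square variables bounds the other contribution by $r\sqrt{(2\kappa+o(1))\Lambda}$.

*Thin slabs.* For $g\in\mathcal G(r)$ and an affine form $\ell$ of unit norm,

$$\|g\mathbf 1_{|\ell(x)|\le w}\|^2\le Cwr^{4/3}. \tag{19}$$

We may assume that $w\le cr^{2/3}$. Choose $z\in B_0$ with $|\ell(z)|\ge c$. For $s$ a multiple of $3w/|\ell(z)|$, the maps $x\mapsto(1-s)x+sz$ send the slab to disjoint sets. For $s\le1/2$, they decrease probability by at most a constant factor, by (3).

Averaging over these $s\le1/2$ gives $E[(1+|X|)^2\mathbf 1_{|\ell(X)|\le w}]\le Cw$. Next, $|g(x)|\le|g((1-s)x+sz)|+Cs(1+|x|)$. Averaging over $s\le s_1$ therefore bounds the left side of (19) by $Cwr^2/s_1+Cws_1^2$. Take $s_1=r^{2/3}$.

With one hidden layer, wider slabs can be neglected unless three hyperplanes are close. For forms $\ell_1,\dots,\ell_K$ of unit norm, put $d(i,j)=\min_\pm|\ell_i\pm\ell_j|$. Let $\rho_j$ be the smallest diameter of a set of three indices containing $j$, truncated at $1$. If $K<3$, put $\rho_j=1$.

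**Lemma 10.1.** *If $g$ is the sum of an affine function and $\sum_{j\le K}a_j(\ell_j)_+$, and $s=\min_j\max(\rho_j,|\ell_j(0)|)$, then*

$$s\,g(0)^2\le C_{K,h}\int_{|x|<1}g^2dx .$$

*Proof.* Otherwise there is a sequence along which the integral is at most one and $sg(0)^2\to\infty$. By continuity, we may take the distances between distinct indices to be positive. Pass to a subsequence along which the forms converge and all ratios of distances converge in $[0,\infty]$.

If $\lim\ell_j(0)\ne0$, the term $j$ is affine on a fixed smaller ball $B$, and we absorb it into the affine part. Changing the sign of a form also changes only the affine part. So we may assume that the remaining forms with the same limiting hyperplane have the same limit.

For a nonempty set $v$ of remaining indices, let $s_v$ be its distance to the other remaining indices, truncated at $1$. Call $v$ a *cluster* if $\operatorname{diam}v=o(s_v)$. Singletons are clusters, and two clusters are nested or disjoint. If $s_v\to0$, the indices at distance $O(s_v)$ from $v$ form the next larger cluster $v^+$. Otherwise $s_v\ge c$ and $v$ is maximal.

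Choose a form $\ell_v$ in each cluster, and put $J_v=\sum_{j\in v}a_j\ell_j$ and $\chi_v=\mathbf 1_{\ell_v>0}$. With $\chi_{v^+}=0$ for maximal $v$, telescoping gives, on $B$,

$$g=\text{an affine function}+\sum_vJ_v(\chi_v-\chi_{v^+}). \tag{20}$$

For $j\notin v$, the restriction of $\ell_j$ to $\{\ell_v=0\}$ has coefficient norm at least $cs_v$. So this hyperplane contains a disc of radius $c$, inside $B/2$, on which $|\ell_j(x)|\ge cs_v$ for all $j\notin v$. (For $h=1$ the disc is a point.) A cylinder of half-height $cs_v$ centered on this disc meets only hyperplanes of $v$, and they stay within $o(s_v)$ of the disc.

Thus $g$ is affine on the top quarter and on the bottom quarter of the cylinder, and these two affine functions differ by $J_v$. Each quarter has volume at least $cs_v$. By equivalence of norms on affine functions, for every fixed $C'$,

$$|J_v(x)|\le Cs_v^{-1/2}\quad\text{on }B\cap\{|\ell_v(x)|\le C's_v\}. \tag{21}$$

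The term $v$ of (20) is supported in such a slab, so it is bounded in $L^2(B)$. The affine part is therefore bounded too.

Suppose that the term $v$ does not vanish at $0$, so that $|\ell_v(0)|\le Cs_v$. If $v$ is maximal, or if $v^+$ has at least three elements, then $s\le Cs_v$. By (21), the term is at most $Cs^{-1/2}$ in absolute value at $0$.

In the remaining case, $v=\{j\}$, $u:=v^+=\{i,j\}$ and $\ell_u=\ell_i$. The term is then at most $C|a_j|d(i,j)$. Since $J_u=a_j\ell_j$ on $\{\ell_i=0\}$, (21) bounds this by $Cs_u^{-1/2}$. Moreover $|\ell_i(0)|\le Cs_u$, and either $u$ is maximal or $u^+$ has at least three elements. So $s\le Cs_u$.

In all cases $sg(0)^2$ stays bounded, a contradiction. ∎

*Upper bound.* Write $\lesssim$ for an inequality up to a fixed power of $\Lambda$. Represent $g\in\mathcal G(r)$ with the $k$ fitted forms and the $k_0$ true forms, all of unit norm. A unit whose form vanishes is given an arbitrary form and the coefficient zero.

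For $x\in\Omega$, the density is at least $cp(x)$ on a ball of radius $\Lambda^{-C}$ around $x$. Rescaling this ball to the unit ball changes the distances and values of normalized forms by at most a power of $\Lambda$. Lemma 10.1 therefore gives

$$g(x)^2p(x)\lesssim r^2\sum_j\frac1{\max(\rho_j,|\ell_j(x)|)},\qquad x\in\Omega. \tag{22}$$

We also have

$$\operatorname{vol}\{x\in\Omega:|\ell_i(x)|\le w\}\lesssim w,\qquad \operatorname{vol}\{x\in\Omega:|\ell_i(x)|\le w,\ |\ell_j(x)|\le y\}\lesssim\frac{wy}{d(i,j)}. \tag{23}$$

To see this, pass to the points $(\lambda,\lambda x)\in\mathbb R^{h+1}$ with $1\le\lambda\le2$, where the forms become linear.

Integrate (22) over $\Omega\cap\{|\ell_i(x)|\le w\}$. We first discard the sets $\{|\ell_j(x)|\le r^4\}$, which contribute $\lesssim r^4$ because $g^2p\le C$. If $\rho_j\ge\rho_i/2$, the term $j$ contributes $\lesssim r^2w/\rho_i$. Otherwise $d(i,j)\ge\rho_i/2$, since $\rho_i\le\rho_j+d(i,j)$, and summing (23) over dyadic $y\ge r^4$ gives the same bound. With (19) and $\rho'_i=\max(\rho_i,r^{2/3})$, we obtain

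$$\|g\mathbf 1_{\Omega\cap\{|\ell_i(x)|\le w\}}\|^2\lesssim r^2w/\rho'_i+r^4. \tag{24}$$

Classify the functions by the dyadic orders of the $\rho'_i$ and by the fitted forms $\ell_i$ up to precision $\rho_i'\Lambda^{-A}$. Within a class, these forms have the same signs on $\Omega$ outside slabs of widths $C\rho'_i\Lambda^{1-A}$. For $A$ large, (24) shows that the classes meet the conditions for (18). It remains to count them.

If a true form is at distance $s$ from all other forms, the cylinder argument above, in a fixed ball meeting its hyperplane, gives $r^2\ge cs^3$. So each true form has a fitted form within $Cr^{2/3}$. For small $r$, these $k_0$ fitted forms are distinct. Call them, and the true forms, *anchored*.

Attach to each fitted index $j$ with $\rho_j<1$ a triple realizing $\rho_j$. If $\rho_j=1$, or if this triple contains an anchored index, then $\ell_j$ is within $C\rho'_j$ of a fixed form, up to sign.

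Examine the other indices in increasing order of $\rho_j$, and select $j$ if its triple is disjoint from those already selected. At most $m=\lfloor(k-k_0)/3\rfloor$ indices are selected. Each rejected $j$ is within $2\rho_j$ of a selected index.

Specifying the selected forms to precision $r^{2/3}$ takes $O(t^{hm/3})$ choices. Every fitted $\ell_j$ is then within $C\rho'_j$ of one of a bounded number of known forms, so only $\Lambda^C$ further choices are needed. By (18), $\gamma\le2hm/3$.

*Lower bound.* Put $\delta=\Lambda r^{2/3}$ and

$$H_\delta(y)=(y+\delta)_+-2y_++(y-\delta)_+ .$$

Choose $m$ small spherical caps of forms, separated for $d$, whose hyperplanes meet the unit ball. On these caps $\|H_\delta\circ\ell\|^2\asymp\delta^3$. By (23), hats at distance $d$ have correlation $\lesssim\delta/d+r$. We can therefore choose $t^{h/3+o(1)}$ hats in each cap, with all pairwise correlations at most $1/\Lambda$.

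By Lemma 8.1 with $|J|=1$, each cap contains a normalized hat $e$ with $W(e)\ge(\sqrt{2h/3}-o_P(1))\sqrt\Lambda$. Add these $m$ hats and rescale the sum to norm $r$. The resulting function $g$ satisfies $W(g)\ge(\sqrt{2hm/3}-o_P(1))r\sqrt\Lambda$.

The coefficients of the hats in $g$ are $O(r\delta^{-3/2})=o(1)$. By homogeneity, $3m$ spare units realize $g$ with weights tending to zero. Hence $g\in\mathcal G(r)$, and $\gamma\ge2hm/3$. ∎

## 11. Proof of Proposition 3

*Upper bound.* For each hidden unit and each activation pattern of the earlier layers, the preactivation is an affine form in $x$. Let $\Pi(\theta)$ list all these forms, normalized when nonzero. This map is bounded and semialgebraic. It does not involve the output layer, and it is invariant under the positive rescalings of hidden units.

Rescaling layer by layer makes the incoming vector of each unit, bias included, a unit vector or zero. So the image of $\Pi$ has dimension at most $d_*=\sum_ld_{l-1}d_l$. It is therefore covered by $O(\delta^{-d_*})$ sets of diameter $\delta$ [18, Chapter 5].

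Take $\delta=r^{2/3}/\Lambda^2$. Within one class, the activation patterns agree on $\Omega$ outside a bounded number of slabs of width $C\Lambda\delta$. By (19) and (18), $\gamma\le2d_*/3$.

*Lower bound.* We compose zigzag functions and perturb their weights. Let $x_*$ be an interior point of the support of the density $p_1$ of the first coordinate $x_1$. This density is log-concave, hence positive and continuous near $x_*$.

Put $c_0=1$ and $c_j=2(-1)^j$ for $j\ge1$. For a large constant $K$, $l<L$ and $0\le j<q_l$, define

$$y_1=K(x_1-x_*),\qquad v_{l,j}=(y_l-j+\pi_{l,j})_+,\qquad y_{l+1}=K\Big(-\frac12+\sum_jc_jv_{l,j}\Big).$$

Here $\pi_{1,j}=0$ and $\pi_{l,j}=K^{l-L}\sum_{j'}A^l_{jj'}v_{l-1,j'}$ for $2\le l\le L$, where $A=(A^l)$ is a family of matrices. With $\delta=\Lambda r^{2/3}$, let

$$g_A=\sum_{0\le j<q_L}H_\delta\big(y_L-j-\tfrac12+\pi_{L,j}\big).$$

At $A=0$, we have $y_{l+1}=K(-1)^j(y_l-j-\frac12)$ for $y_l\in[j,j+1]$, and $y_{l+1}\le-K/2$ for $y_l\notin(0,q_l)$. So $g_A$ is a sum of $M=\prod_lq_l$ disjoint hats in $x_1$, indexed by $i=(i_1,\dots,i_L)$. At the center $z_i$ of hat $i$, we have $y_l=i_l+\frac12+O(1/K)$, and the slope of $y_L$ is $\pm K^L$.

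This description persists for small $A$, with smooth centers $z_i(A)$. Indeed, the zeros of the arguments of $H_\delta$ are transversal, and the second layer stays inactive for $y_1\notin(0,q_1)$. The squared norm of hat $i$ is asymptotic to $\frac23\delta^3p_1(z_i)$ divided by its absolute slope. Given $\eta>0$, these norms agree within a factor $1+\eta$ if $K$ is large and $A$ is small.

We next show that the centers move freely enough. Put $s_l=((-1)^j)_{j<q_l}$ for $l<L$, and $s_L=(1,\dots,1)$. Differentiate the argument of hat $i$ with respect to $A$, at $A=0$ and $x_1=z_i$. As $K\to\infty$, this derivative tends to

$$\sum_{l=2}^L\psi_l(i_{l-1},i_l)\prod_{l'>l}s_{l'}(i_{l'}), \tag{25}$$

where

$$\psi_l(a,b)=\sum_{j\le b}c_j\sum_{j'}A^l_{jj'}\big(a+\tfrac12-j'\big)_+\quad(l<L),\qquad \psi_L(a,b)=\sum_{j'}A^L_{bj'}\big(a+\tfrac12-j'\big)_+ .$$

These relations are triangular and invertible, so the $\psi_l$ are arbitrary.

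Let $V\subset\mathbb R^M$ be the space of the vectors (25). For each $l$, consider the terms with $\psi_l(a,\cdot)\perp s_l$ for all $a$. Consider also the terms with $l=2$ and every $\psi_2(a,\cdot)$ proportional to $s_2$. These subspaces are mutually orthogonal, so

$$\dim V\ge q_1+\sum_{l=2}^Lq_{l-1}(q_l-1).$$

Since $q_l$ is even for $l<L$, the cyclic shift of any coordinate $i_l$ preserves $V$. These shifts act transitively on the indices, so the orthogonal projection on $V$ has constant diagonal $\dim V/M$. Its principal submatrix on a set $I$ has eigenvalues in $[0,1]$, and hence rank at least $|I|\dim V/M$.

The derivative of $z_i$ is a nonzero multiple of the derivative computed above. By lower semicontinuity of rank, for $K$ large the map $A\mapsto(z_i(A))_{i\in I}$ has rank at least $|I|\dim V/M$ at $0$, for every $I$.

Fix such a $K$. Draw $A$ uniformly from a sufficiently small cube, and round it to a grid of mesh $\delta$. By the submersion theorem, the probability that the $z_i(A)$, $i\in I$, fall in prescribed intervals of length $C\delta$ is at most $C\delta^{|I|\dim V/M}$. Hats whose centers are more than $C\delta$ apart are orthogonal.

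Lemma 8.1 therefore applies to the $M$ normalized hats, with $x_i^2=2\dim V/(3M)$ and any $\eta>0$. With probability tending to one, some $A$ satisfies

$$\frac{W(g_A)}{\|g_A\|}\ge\Big(\sqrt{\tfrac23\dim V}-C\sqrt\eta\Big)\sqrt\Lambda .$$

Finally, $r/\|g_A\|=O(\Lambda^{-3/2})$. By homogeneity, the spare units realize $rg_A/\|g_A\|$ with weights tending to zero, so this function belongs to $\mathcal G(r)$. Letting $\eta\to0$ gives $\gamma\ge\frac23\dim V$. ∎

## References

[1] Chernozhukov, V., Chetverikov, D. and Kato, K., Gaussian approximation of suprema of empirical processes, Annals of Statistics, 42 (2014) 1564-1597.

[2] Deng, R., Shen, G. and Xiong, T., Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries, arXiv:2611.15300 (2026).

[3] van den Dries, L., Tame topology and o-minimal structures, Cambridge University Press (1998).

[4] Dümbgen, L. and Spokoiny, V., Multiscale testing of qualitative hypotheses, Annals of Statistics, 29 (2001) 124-152.

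[5] Frieze, A., On the independence number of random graphs, Discrete Mathematics, 81 (1990) 171-175.

[6] Fukumizu, K., Likelihood ratio of unidentifiable models and multilayer neural networks, Annals of Statistics, 31 (2003) 833-851.

[7] Hagiwara, K. and Fukumizu, K., Relation between weight size and degree of over-fitting in neural network regression, Neural Networks, 21 (2008) 48-58.

[8] Karpinski, M. and Macintyre, A., Approximating the volume of general Pfaffian bodies, Lecture Notes in Computer Science 1261, Springer (1997).

[9] Kuchibhotla, A.K. and Patra, R.K., On least squares estimation under heteroscedastic and heavy-tailed errors, Annals of Statistics, 50 (2022) 277-302.

[10] Rynkiewicz, J., Asymptotics for regression models under loss of identifiability, Sankhya A, 78 (2016) 155-179.

[11] Rynkiewicz, J., Asymptotic statistics for multilayer perceptron with ReLU hidden units, Neurocomputing, 342 (2019) 16-23.

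[12] Shen, Y., Han, Q. and Han, F., On a phase transition in general order spline regression, arXiv:2004.10922 (2020).

[13] Talagrand, M., Are many small sets explicitly small?, Proceedings of the 42nd ACM Symposium on Theory of Computing (2010).

[14] van der Vaart, A.W. and Wellner, J.A., Weak convergence and empirical processes, Springer (1996).

[15] Watanabe, S., Algebraic geometry and statistical learning theory, Cambridge University Press (2009).

[16] White, H., Artificial neural networks, Blackwell (1992).

[17] Wilkie, A.J., Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, Journal of the American Mathematical Society, 9 (1996) 1051-1094.

[18] Yomdin, Y. and Comte, G., Tame geometry with application in smooth analysis, Lecture Notes in Mathematics 1834, Springer (2004).
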